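# A Short Proof of PAC Optimality for the DDV Planning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DDV algorithm of Taleghan, Dietterich, Crowley, Hall, and Albers (2015) plans in a Markov decision process by sampling a simulator until a confidence interval for the value of the start state is narrow. Their main theorem says that DDV stops after polynomially many calls and returns a near-optimal policy with high probability. This paper gives a short proof whose only outside inequalities are Hoeffding's inequality and Stirling's bound. One calculation with a single Poisson variable replaces the missing-mass concentration theory behind the original proof. The argument keeps the original confidence sets, works for every exploration heuristic, and lowers the constant in the sample size condition from 8 to 2. Like the original, it uses a budget of $m$ samples per state-action pair. The printed pseudo-code does not enforce this budget, and we show by example that it cannot simply be omitted.

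**Keywords:** Markov decision processes, MDP planning, Good-Turing estimate, Poisson sampling, sample complexity

## 1. Introduction

The setting for this paper is planning with an expensive simulator, as in the management of an invasive species. The planner chooses which transitions to sample, and it must decide when it has seen enough to certify a policy. The DDV algorithm of Taleghan et al. (2015) makes this decision with confidence sets that combine an $L_1$ ball with a Good-Turing bound on the probability of unseen outcomes. Their main result (Theorem 9) is that, for a polynomial $m$, DDV stops within $m|S||A|$ simulator calls and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.

Most of the difficulty lies in the Good-Turing bound. It lets DDV stop earlier, so a correctness proof must justify it with the constant that the algorithm uses. The original proof does so by combining results from three other papers. We prove the whole theorem from first principles, using three simplifications:

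1. We treat the error of the Good-Turing estimate as a single sum. With Poisson counts its terms are independent and centered, and a Taylor expansion bounds their exponential moments.

2. We return to a fixed sample size $n$ by plain conditioning. This costs a factor $e\sqrt n$, which the confidence level used by DDV already absorbs.

3. We prove termination by examining one state, the observed state with the widest value interval. This step uses neither probability nor any property of the exploration heuristic.

One point about the statement needs care. Both the confidence parameter $\delta/(m|S||A|)$ and the original proof presuppose that no state-action pair is sampled more than $m$ times. The printed pseudo-code omits this check, and we include it. Without it, the literal algorithm can run forever, so the theorem under that reading is false (Proposition 5). The check can be dropped if the exploration score is computed from the worst-case interval width (Proposition 6).

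Section 2 fixes notation and describes DDV. Section 3 reviews the earlier proof and the sources of our ideas. Section 4 contains the complete new proof. Section 5, on which that proof does not depend, examines the sampling budget. Section 6 concludes.

## 2. Definitions

An MDP has a finite state set $S$ with $|S|\ge2$, a finite action set $A$, transition distributions $P_{sa}=P(\cdot|s,a)$, deterministic rewards $R(s,a)\in[0,R_{max}]$, a discount factor $\gamma\in(0,1)$, and a start state $s_0$. A simulator call at $(s,a)$ returns $R(s,a)$ and an independent draw from $P_{sa}$. The value of a policy $\pi$ is $V^\pi$, the optimal value is $V^*$, and $V_{max}=R_{max}/(1-\gamma)$. For a distribution $q$ on $S$, write $q(B)=\sum_{j\in B}q_j$ and $q\cdot v=\sum_jq_jv(j)$.

**Definition 1** (after Fiechter, 1994) *A planner is PAC-RL if, given $\varepsilon>0$ and $\delta\in(0,1)$, it halts with a policy $\pi$ that satisfies $|V^*(s_0)-V^\pi(s_0)|\le\varepsilon$ with probability at least $1-\delta$, at a cost polynomial in $|S|$, $|A|$, $1/\varepsilon$, $1/\delta$, $1/(1-\gamma)$, and $R_{max}$.*

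As in the theorem of Taleghan et al., cost is counted in simulator calls.

DDV has a budget $m$ and a confidence parameter $\delta'$. We allow any $\delta'$ with

$$\frac{\delta}{(m|S||A|)^2}\le\delta'\le\frac{\delta}{m|S||A|}.\tag{1}$$

The original theorem and pseudo-code each divide $\delta$ by $m|S||A|$, and (1) covers dividing either once or twice. Put

$$\ell=\ln\frac{2(2^{|S|}-2)}{\delta'},\qquad \omega_n=\sqrt{\frac{2\ell}{n}},\qquad \beta_n=(1+\sqrt2)\sqrt{\frac{\ln(2/\delta')}{n}}.$$

**Definition 2** (Taleghan et al., 2015) *Given a sample of $n\ge1$ states, let $\hat p$ be its empirical distribution, $Z$ the set of states that do not occur in it, and $n_1$ the number of states that occur exactly once. Its confidence set $CI^{GT}$ consists of the distributions $q$ on $S$ such that*

$$\|q-\hat p\|_1\le\omega_n\qquad\text{and}\qquad q(Z)\le \frac{n_1}{n}+\beta_n.$$

The original has a strict inequality in the second constraint. Taking the closure changes no supremum or infimum below.

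Let $N(s,a)$ be the number of calls made at $(s,a)$. If $N(s,a)\ge1$, let $\hat P_{sa}$ and $C_{sa}$ be the empirical distribution and the confidence set of their outcomes, and set

$$\begin{aligned}Q_{upper}(s,a)&=R(s,a)+\gamma\max_{q\in C_{sa}}q\cdot V_{upper},\\ Q_{lower}(s,a)&=R(s,a)+\gamma\min_{q\in C_{sa}}q\cdot V_{lower}.\end{aligned}\tag{2}$$

If $N(s,a)=0$, set $Q_{upper}(s,a)=V_{max}$ and $Q_{lower}(s,a)=0$. Here $V_{upper}(s)=\max_aQ_{upper}(s,a)$ and $V_{lower}(s)=\max_aQ_{lower}(s,a)$. Averages, maxima, and minima are nonexpansive in the maximum norm. Each system therefore defines a $\gamma$-contraction of $[0,V_{max}]^S$ and has a unique solution there. Write $\Delta V=V_{upper}-V_{lower}$.

A state is *observed* if it is $s_0$ or has been returned by the simulator.

> **Algorithm 1: DDV.** Repeat the following steps.
>
> 1. Solve (2).
> 2. If $\Delta V(s_0)<\varepsilon$, return the policy $\pi(s)\in\arg\max_aQ_{lower}(s,a)$.
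> 3. Among the pairs $(s,a)$ with $s$ observed and $N(s,a)<m$, sample one chosen by the exploration heuristic.

The two heuristics of Taleghan et al., DDV-OUU and DDV-UPPER, are recalled in Section 5. Their form plays no part in the main proof. The strict test in step 2 follows the original text. With the test $\Delta V(s_0)\le\varepsilon$ of the original pseudo-code, the same proof gives error at most $\varepsilon$.

## 3. Previous Work on the Soundness of DDV

DDV first appeared in Dietterich et al. (2013). Its stopping rule descends from Even-Dar et al. (2006), and its analysis draws on Strehl and Littman (2008) and on the $L_1$ bound of Weissman et al. (2003). The sample size calculation of Taleghan et al. assumes that $\Delta V\le\varepsilon$ in every state, whereas an unobserved state has $\Delta V=V_{max}$. We avoid this assumption by propagating interval widths through the empirical model. That device goes back to Fiechter (1994) and is also used by Kaufmann et al. (2021). The Bellman inequalities that we use to certify the policy are standard (Puterman, 1994).

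The Good-Turing bound compares the missing mass $p(Z)$ with the estimate $n_1/n$ of Good (1953). The original proof passes through the expected missing mass in two stages. The first stage is the tail bound of McAllester and Ortiz (2003). It rests on negative association and on a delicate inequality of Kearns and Saul (1998), and Berend and Kontorovich (2013) give a streamlined and complete proof. The second stage, from McAllester and Schapire (2000), relates $n_1/n$ to the expected missing mass through a bias bound and a concentration bound for $n_1$.

Skorski (2020) obtains bounds for the first stage without the Kearns-Saul inequality, but still uses negative association. The recent analysis of Feldman et al. (2026) also treats the missing mass and its estimate separately. Our proof uses neither stage.

The closest precedent for our approach is Ben-Hamou et al. (2017, Proposition 5.4). They bound the exponential moments of the Good-Turing error directly when the sample size is Poisson, and that idea is theirs. Their bound is sub-gamma, with a distribution-dependent variance factor. The transfer from Poisson to fixed sample size at cost $e\sqrt n$ is textbook material (Mitzenmacher and Upfal, 2005, Section 5.4). What we add is the elementary bound (3) below and the observation that it suffices for DDV even after this lossy transfer.

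## 4. Simplified Analysis of DDV

We use two classical facts. Hoeffding's inequality (Hoeffding, 1963) says that the frequency of an event in $n$ independent trials exceeds its probability by more than $t>0$ with probability at most $e^{-2nt^2}$. Stirling's bound says that $n!\le e\sqrt n\,(n/e)^n$ for $n\ge1$.

### 4.1 A Direct Analysis of the Confidence Set

**Lemma 3** *Let $1\le n\le1/\delta'$, and form $CI^{GT}$ from $n$ independent draws from a distribution $p$ on $S$. Then $\mathbb P[p\notin CI^{GT}]\le\delta'$.*

**Proof** We show that each constraint fails with probability at most $\delta'/2$.

For the first, we repeat the argument of Weissman et al. If $\|\hat p-p\|_1>\omega_n$, then $\hat p(B)-p(B)>\omega_n/2$ for some nonempty proper subset $B$ of $S$. By Hoeffding's inequality and a union bound, this has probability at most $(2^{|S|}-2)e^{-\ell}=\delta'/2$.

For the second, write $\beta=\beta_n$. We may assume $\beta\le1$, since otherwise the constraint always holds. Let $X$ be Poisson with mean $x$, and let $Y=x\,\mathbb I[X=0]-\mathbb I[X=1]$. Then

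$$\begin{aligned}\mathbb E\,e^{\beta Y}&=1+e^{-x}\Big[(e^{\beta x}-1-\beta x)+x(e^{-\beta}-1+\beta)\Big]\\&\le1+e^{-x}\Big[\frac{\beta^2x}{2}(e^x-1)+\frac{\beta^2x}{2}\Big]=1+\frac{\beta^2x}{2}\le e^{\beta^2x/2}.\end{aligned}\tag{3}$$

Here we used $\beta^k/k!\le\beta^2/(2(k-1)!)$ for $k\ge2$, and $e^{-\beta}\le1-\beta+\beta^2/2$.

Now take independent Poisson counts $X_j$ with means $np_j$, and define $Y_j$ as above. The means sum to $n$, so Markov's inequality gives

$$\mathbb P\Big[\sum_jY_j>n\beta\Big]\le e^{-n\beta^2}e^{n\beta^2/2}\le(\delta'/2)^{5/2},$$

because $(1+\sqrt2)^2>5$.

The event $\sum_jX_j=n$ has probability $(n/e)^n/n!\ge1/(e\sqrt n)$. Conditioned on it, the $X_j$ are distributed as the counts of $n$ draws from $p$, and $\sum_jY_j=np(Z)-n_1$. Hence

$$\mathbb P\Big[p(Z)>\frac{n_1}{n}+\beta\Big]\le e\sqrt n\,(\delta'/2)^{5/2}\le\delta'/2,$$

since $n\delta'\le1$ and $e<2^{3/2}$. ■

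The hypothesis $n\le1/\delta'$ costs nothing, because in DDV we have $n\le m\le1/\delta'$.

### 4.2 Soundness of DDV under Any Heuristic

**Theorem 4 (DDV is PAC-RL)** *Let*

$$K=\frac{2\gamma^2R_{max}^2}{\varepsilon^2(1-\gamma)^4},$$

*and suppose that $m>K\ell$. With any exploration heuristic, including DDV-OUU and DDV-UPPER, DDV always stops after at most $m|S||A|$ simulator calls. With probability at least $1-\delta$, the returned policy satisfies $|V^\pi(s_0)-V^*(s_0)|<\varepsilon$. The condition on $m$ holds for the polynomially bounded choice*

$$m=\Big\lceil4\kappa\Big(|S|+\ln\frac{4\kappa|S||A|}{\delta}\Big)\Big\rceil\tag{4}$$

*with $\kappa=\max\{1,K\}$.*

**Proof** *Termination.* Let $a$ maximize $Q_{upper}(s,\cdot)$, and suppose that $N(s,a)=n\ge1$. For $q\in C_{sa}$ and $v\in[0,V_{max}]^S$, subtracting the constant $V_{max}/2$ from $v$ shows that $|(q-\hat P_{sa})\cdot v|\le\omega_nV_{max}/2$. Applying this to both lines of (2) gives

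$$\Delta V(s)\le Q_{upper}(s,a)-Q_{lower}(s,a)\le\gamma V_{max}\,\omega_n+\gamma\,\hat P_{sa}\cdot\Delta V.\tag{5}$$

Suppose that every action at every observed state has been sampled $m$ times. Let $s$ be an observed state with the largest $\Delta V$. Empirical distributions are supported on observed states, so the last term of (5) is at most $\gamma\Delta V(s)$. Therefore

$$\Delta V(s_0)\le\Delta V(s)\le\frac{\gamma V_{max}\,\omega_m}{1-\gamma}=\varepsilon\sqrt{K\ell/m}<\varepsilon.$$

Thus step 2 succeeds no later than the moment when step 3 runs out of pairs, which takes at most $m|S||A|$ calls.

*Correctness.* Draw $m$ outcomes for each pair in advance, and let the simulator reveal them in order. Apply Lemma 3 to each of the $m|S||A|$ nonempty initial segments of these lists. By (1), with probability at least $1-\delta$ we have $P_{sa}\in C_{sa}$ for every sampled pair throughout the run. On this event, (2) gives, for all $s$ and $a$,

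$$\begin{aligned}V_{upper}(s)&\ge R(s,a)+\gamma P_{sa}\cdot V_{upper},\\ V_{lower}(s)&\le R(s,\pi(s))+\gamma P_{s\pi(s)}\cdot V_{lower}.\end{aligned}$$

These inequalities also hold when the pair in question is unsampled, since their left sides are then $V_{max}$ and $0$, respectively. Iterate the first along an optimal policy and the second along $\pi$. The remainders after $t$ steps are at most $\gamma^tV_{max}$, so

$$V_{lower}(s_0)\le V^\pi(s_0)\le V^*(s_0)\le V_{upper}(s_0).$$

When DDV stops, the two outer terms differ by less than $\varepsilon$.

*Sample size.* For any $\kappa\ge1$, (1), (4), and $\ln y\le y$ give

$$\ell<2|S|+2\ln\frac{m|S||A|}{\delta}=2\Big(|S|+\ln\frac{4\kappa|S||A|}{\delta}\Big)+2\ln\frac m{4\kappa}\le\frac m\kappa.$$

Hence $m>\kappa\ell$. ■

In this notation, the condition derived by Taleghan et al. is $m\ge4K\ell$. Every sample size admitted by their condition is therefore admitted by Theorem 4.

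## 5. The Role of the Sampling Budget

This section explains why step 3 includes the check $N(s,a)<m$ and when the check can be removed.

Both heuristics of Taleghan et al. maximize a score $\mu(s)\,\Delta\Delta Q(s,a)$. For an unsampled pair, $\Delta\Delta Q=R_{max}$. For a pair with $n\ge1$ samples, $\Delta\Delta Q$ is the decrease in $Q_{upper}-Q_{lower}$ when $\omega_n$ is replaced by $\omega_{n+1}$.

In DDV-OUU, $\mu$ is the discounted occupancy measure of a policy $\pi^{OUU}$ that is greedy for $Q_{upper}$. We compute it in the empirical model. In DDV-UPPER, $\mu=\overline\mu$, where $s_0$ is never re-entered, $\overline\mu(s_0)=1$, and otherwise

$$\overline\mu(s)=\gamma\sum_{s^-}\overline\mu(s^-)\max_a\max_{q\in C_{s^-a}}q(s).\tag{6}$$

The sum runs over the predecessors $s^-$ of $s$.

### 5.1 Non-Termination without the Budget

**Proposition 5** *Remove the check $N(s,a)<m$ from Algorithm 1, and take $\varepsilon=1/4$ and $\delta=1/5$. There is a three-state MDP on which DDV-OUU and DDV-UPPER never stop, for every $m$ and every rule for breaking ties.*

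**Proof** Take states $s_0,x,z$, a single action, and the deterministic transitions $s_0\to x$, $x\to x$, and $z\to z$. The reward is $R_{max}=1$ at $x$ and $0$ elsewhere, and $\gamma=1/2$. Both heuristics give positive finite weights to $s_0$ and $x$. The state $z$ is never observed.

Since $\delta'\le1/5$, we have $4<\ell=\ln(12/\delta')\le2\ln(2/\delta')$. Thus $\omega_n/2\le\beta_n$, and the confidence set after $n$ samples at $s_0$ or $x$ is

$$\{q:q(x)\ge1-u_n\},\qquad u_n=\min\{1,\omega_n/2\}.$$

Let $n^*$ be the largest $n$ with $u_n=1$. Then $n^*\ge2$, because $\ell>4$.

The first two calls are at $s_0$ and $x$, and $\Delta V(s_0)\ge1$ before each. From then on, write $u=u_{N(x)}$ and $u'=u_{N(s_0)}$. Solving (2) gives

$$V_{upper}(x)=2,\quad V_{upper}(s_0)=1,\quad V_{lower}(x)=\frac2{1+u},\quad V_{lower}(s_0)=\frac{1-u'}{1+u}.$$

A state with $n$ samples therefore has a positive score exactly when $u_{n+1}<u_n$, that is, when $n\ge n^*$. Otherwise its score is zero.

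The first state to reach $n^*$ samples is consequently chosen forever, and the other stays below $n^*$. So at all times $u=1$ or $u'=1$, which gives $\Delta V(s_0)\ge1/2>\varepsilon$. ■

### 5.2 A Score That Enforces the Budget

In this example the score vanishes because the $L_1$ ball covers the whole simplex. Scoring the worst-case width in (5) avoids the problem. Put $H=1/(1-\gamma)$, $b_0=V_{max}$, $g_0=R_{max}$, and

$$b_n=\gamma V_{max}\,\omega_n,\qquad g_n=b_n-b_{n+1}\qquad(n\ge1).$$

Let $n(s)=N(s,\pi^{OUU}(s))$. Let $M$ be the matrix on the observed states whose row $s$ is $\hat P_{s\pi^{OUU}(s)}$ if $n(s)\ge1$ and is zero otherwise. Define $\nu(s)=\sum_{t\ge0}\gamma^tM^t(s_0,s)$.

**Proposition 6** *Suppose that DDV maximizes $\mu(s)\,g_{N(s,a)}$ over all pairs with $s$ observed, with no budget check, and that $\nu\le\mu\le H$ at every step. Choose $m$ by (4) with $\kappa=\max\{H,4|S|^2K\}$. Then no pair is sampled more than $m$ times, so the conclusions of Theorem 4 hold.*

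**Proof** As before, $m>\kappa\ell$, and (4) also gives $m\ge H$. For $n\ge1$, the ratio $b_n/g_n=n+1+\sqrt{n(n+1)}$ lies between $2n$ and $4n$, while $b_0/g_0=H$. Hence $g_m\le b_m/(2m)$, and $b_n\le4m\,g_n$ for $0\le n\le m$.

Consider the first step at which a pair with $m$ samples is chosen. All counts are then at most $m$, and the winning score is at most $Hg_m$. Every observed state $s$ therefore satisfies

$$\nu(s)\,b_{n(s)}\le4m\,\mu(s)\,g_{n(s)}\le4mHg_m\le2Hb_m.$$

By (5), together with $\Delta V\le V_{max}$ when $n(s)=0$, we have $\Delta V(s)\le b_{n(s)}+\gamma(M\Delta V)(s)$. Iterating gives

$$\Delta V(s_0)\le\sum_s\nu(s)\,b_{n(s)}\le2|S|Hb_m=\varepsilon\sqrt{4|S|^2K\ell/m}<\varepsilon.$$

So DDV would already have stopped, a contradiction. ■

The DDV-OUU weights satisfy $\nu\le\mu\le H$ however the empirical model is completed at unsampled pairs. For DDV-UPPER, (6) and $\hat P_{sa}\in C_{sa}$ give $\overline\mu\ge\mathbb I_{s_0}+\gamma\overline\mu M$, so every nonnegative solution dominates $\nu$. Proposition 6 thus applies once $\overline\mu$ is truncated at $H$, a value that no occupancy measure exceeds.

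## 6. Summary and Conclusions

The PAC guarantee for DDV follows from two short estimates. Inequality (3) validates the Good-Turing constraint without negative association, the Kearns-Saul inequality, or a separate analysis of the estimator's bias and concentration. Inequality (5) gives termination on every run. The proof keeps the original confidence sets and weakens the original condition on the sample size.

The per-pair budget implicit in the original analysis is a real requirement for the heuristics as printed. When it is enforced, the guarantee holds for every exploration heuristic.

## References

Anna Ben-Hamou, Stéphane Boucheron, and Mesrob I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23(1):249–287, 2017.

Daniel Berend and Aryeh Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 18(3):1–7, 2013.

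Thomas G. Dietterich, Majid Alkaee Taleghan, and Mark Crowley. PAC optimal planning for invasive species management: improved exploration for reinforcement learning from simulator-defined MDPs. In *AAAI*, 2013.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Vitaly Feldman, Satyen Kale, Vinod Raman, Kunal Talwar, and Ambuj Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

Claude-Nicolas Fiechter. Efficient reinforcement learning. In *COLT*, pages 88–97, 1994.

Irving John Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

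Emilie Kaufmann, Pierre Ménard, Omar Darwiche Domingues, Anders Jonsson, Edouard Leurent, and Michal Valko. Adaptive reward-free exploration. In *ALT*, 2021.

Michael Kearns and Lawrence Saul. Large deviation methods for approximate probabilistic inference. In *UAI*, pages 311–319, 1998.

David McAllester and Luis Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *Journal of Machine Learning Research*, 4:895–911, 2003.

David McAllester and Robert E. Schapire. On the convergence rate of Good-Turing estimators. In *COLT*, pages 1–6, 2000.

Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, 2005.

Martin Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Maciej Skorski. Revisiting concentration of missing mass. arXiv:2005.10018, 2020.

Alexander Strehl and Michael Littman. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74(8):1309–1331, 2008.

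Majid Alkaee Taleghan, Thomas G. Dietterich, Mark Crowley, Kim Hall, and H. Jo Albers. PAC optimal MDP planning with application to invasive species management. *Journal of Machine Learning Research*, 16:3877–3903, 2015.

Tsachy Weissman, Erik Ordentlich, Gadiel Seroussi, Sergio Verdú, and Marcelo J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Labs, 2003.
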